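\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dP}{\mathbb{P}_{\alpha,\theta}}
\newcommand{\dE}{\mathbb{E}_{\alpha,\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Two-sided concentration inequalities with universal constants for the Ewens-Pitman model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ewens-Pitman model is a law for random partitions of $\{1,\ldots,n\}$, indexed by $\alpha\in[0,1)$ and $\theta>-\alpha$. For the number $K_n$ of partition sets and $\alpha>0$, Bercu and Favaro proved an upper tail bound with the Feng-Hoppe rate function in the exponent, and Peng and Zhou found the exact tail asymptotics for fixed parameters. We prove two-sided inequalities that hold, with the same numerical constants, for all $n$, $\alpha$ and $\theta$. Let $2\leq k\leq n-1$ be larger than the mean of $K_n$, and let $J$ and $w$ be the log-likelihood ratio and the Wald statistic for $\theta$ given the observation $K_n=k$. Then the probability that $K_n\geq k$ lies between $1/3$ and $1$ times $e^{-J}/\sqrt{1+w^2}$. Its ratio to $e^{-J}/(w\sqrt{2\pi})$ differs from one by at most $1/w^2$, and the constant in this error bound is optimal. We also give explicit relative error bounds for the lower tail and for point probabilities. For fixed $\alpha\in(0,1)$, we deduce the exact pre-factor for fixed $\theta$, uniformly in the whole range $k/n^\alpha\to\infty$, $n-k\to\infty$, as well as sharp large deviations when $\theta$ is proportional to $n$.
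\end{abstract}

\section{Introduction}

The Ewens-Pitman model \cite{Pit95} is the two-parameter extension of the Ewens sampling formula \cite{Ewe72}. Given a random partition of $[n]=\{1,\ldots,n\}$, write $K_{r,n}$ for the number of its sets of size $r$, and $K_n=K_{1,n}+\cdots+K_{n,n}$ for the total number of sets. For $\alpha\in[0,1)$ and $\theta>-\alpha$, the model is defined by
\begin{equation}\label{EP}
\dP(K_{1,n}=k_1,\ldots,K_{n,n}=k_n)=n!\,\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{\prod_{i=1}^{n-1}(\theta+i)}\prod_{r=1}^n\frac{1}{k_r!}\left(\frac{(1-\alpha)^{(r-1)}}{r!}\right)^{k_r},
\end{equation}
where $\sum_r rk_r=n$, $k=\sum_r k_r$ and $(a)^{(r)}=a(a+1)\cdots(a+r-1)$. The choice $\alpha=0$ gives the Ewens model. Constructions and applications of \eqref{EP} can be found in \cite{Pit06}. When $\alpha>0$, we write $\theta_\alpha=\theta/\alpha$.

\subsection{Background}

For fixed $\alpha\in(0,1)$ and $\theta$, the typical size of $K_n$ is $n^\alpha$. Deviations of order $n$ are described by the following theorem of Feng and Hoppe \cite{FH98}.

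\begin{thm}[Feng-Hoppe]\label{T-FH}
Fix $\alpha\in(0,1)$ and $\theta>-\alpha$. Then $(K_n/n)$ satisfies a large deviation principle with speed $n$ and rate function $I_\alpha(x)=\sup_{t\in\dR}\{xt-L_\alpha(t)\}$, where $L_\alpha(t)=-\log(1-(1-e^{-t})^{1/\alpha})$ for $t>0$, and $L_\alpha(t)=0$ for $t\leq0$.
\end{thm}

Bercu and Favaro \cite{BF25} gave a short proof of Theorem \ref{T-FH}. They also applied Markov's inequality to $\exp(tK_n)$ to obtain a concentration inequality of the form
\begin{equation}\label{BF}
\dP(K_n\geq nx)\leq C_n(\alpha,\theta)\exp(-nI_\alpha(x)),
\end{equation}
with an explicit pre-factor of order $n^{\theta_\alpha-\theta}$ if $\theta\geq0$, and of order $n^{-\theta}$ if $\theta<0$. They asked for sharp large deviations in the sense of \cite{BR60}, and for a more precise pre-factor in \eqref{BF}.

The first question was answered by Peng and Zhou \cite{PZ25}. For fixed $\alpha$, $\theta$ and $x$, they found an asymptotic equivalent of $\dP(K_n\geq nx)$, with a pre-factor of order $n^{\theta_\alpha-\theta-1/2}$. They refined in the same way the moderate deviation principle of \cite{FFG18}. These results are asymptotic, and their unspecified constants depend on the parameters. Hence they give no bound at a given sample size, and they do not allow the parameters to vary with $n$. Concentration inequalities of a different kind, based on martingales, are proved in \cite{POR}.

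The regime $\theta=\lambda n$ has been studied separately. A large deviation principle for $\alpha=0$ is due to Feng \cite{Fen07}. For $\alpha\in(0,1)$, laws of large numbers and central limit theorems are proved in \cite{CDF24,BCDF26}, and the lack of a large deviation principle is pointed out in \cite[Section 1.2]{CDF24}.

\subsection{Our contribution}

We replace \eqref{BF} by a two-sided inequality which is accurate within a factor $3$ for all values of the parameters, and by a second one which is exact in the far tail. Both are expressed through the likelihood of $\theta$. Throughout the paper, $k$ is an integer with $2\leq k\leq n-1$. The two excluded tails are elementary, since $K_n\geq1$ and $\dP(K_n=n)=\prod_{i=1}^{n-1}(\theta+i\alpha)/(\theta+i)$.

By \eqref{EP}, the log-likelihood of the observation $K_n=k$ is, up to an additive constant,
\begin{equation}\label{DEFELL}
\ell(z)=\sum_{i=1}^{k-1}\log(z+i\alpha)-\sum_{i=1}^{n-1}\log(z+i),\qquad z>-\alpha.
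\end{equation}
We shall see in Lemma \ref{L-LIK} that $\ell$ has a unique maximizer $s=s(n,k,\alpha)$, and that $\ell''(s)<0$. Put $\sigma=\sqrt{-\ell''(s)}$ and
\begin{equation}\label{DEFJW}
J=\ell(s)-\ell(\theta),\qquad w=\sigma|s-\theta|,\qquad N=\sigma^2(s+\alpha)^2.
\end{equation}
Thus $J$ is the log-likelihood ratio and $w$ is the Wald statistic, while $N$ does not depend on $\theta$ and acts as an effective sample size. Finally, let
$$
\Psi(w)=\frac{e^{w^2/2}}{\sqrt{2\pi}}\int_w^\infty e^{-u^2/2}\,du.
$$
Our main result is the following.

\begin{thm}\label{T-MAIN}
Let $\alpha\in[0,1)$, $\theta>-\alpha$ and $2\leq k\leq n-1$. Assume that $\theta\leq s$, which is the case whenever $k\geq\dE[K_n]$. Then
\begin{equation}\label{MAIN1}
\Psi(w)\,e^{-J}\leq\dP(K_n\geq k)\leq\frac{e^{-J}}{\sqrt{1+3w^2/2}},
\end{equation}
and in particular
\begin{equation}\label{MAIN2}
\frac13\,\frac{e^{-J}}{\sqrt{1+w^2}}\leq\dP(K_n\geq k)\leq\frac{e^{-J}}{\sqrt{1+w^2}}.
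\end{equation}
Moreover, if $\theta<s$, then
\begin{equation}\label{MAIN3}
\left|\sqrt{2\pi}\,w\,e^{J}\,\dP(K_n\geq k)-1\right|\leq\frac1{w^2}.
\end{equation}
\end{thm}

We show in Section \ref{S-MARKOV} that
\begin{equation}\label{CHERNOFF}
e^{-J}\leq\inf_{t\geq0}e^{-tk}\,\dE[\exp(tK_n)].
\end{equation}
Hence the upper bound in \eqref{MAIN1} improves, by a factor of at least $\sqrt{1+3w^2/2}$, every bound that follows from Markov's inequality for $\exp(tK_n)$, and in particular \eqref{BF}. We also show in Section \ref{S-OPT} that, even for a fixed $\alpha\in(0,1)$, the function $\Psi$ in \eqref{MAIN1} cannot be increased at any point, and the right-hand side of \eqref{MAIN3} cannot be replaced by $c/w^2$ with $c<1$.

The next theorem adds the central zone, the lower tail and the point probabilities. It holds for all values of the parameters but, unlike \eqref{MAIN2}, it is accurate only when $N$ is large.

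\begin{thm}\label{T-ALL}
Let $\alpha\in[0,1)$, $\theta>-\alpha$ and $2\leq k\leq n-1$. If $\theta\leq s$, then
\begin{equation}\label{ALL1}
1\leq\frac{\dP(K_n\geq k)}{\Psi(w)e^{-J}}\leq1+\frac5{\sqrt N}.
\end{equation}
If $\theta\geq s$, then
\begin{equation}\label{ALL2}
1-\frac4N-\frac{5}{(1+w)\sqrt N}\leq\frac{\dP(K_n<k)}{\Psi(w)e^{-J}}\leq1+\frac3N.
\end{equation}
In both cases,
\begin{equation}\label{ALL3}
1-\frac4N\leq\sqrt{2\pi}\,\sigma(s+k\alpha)\,e^J\,\dP(K_n=k)\leq1+\frac{12}N.
\end{equation}
\end{thm}

Since the constants are numerical, sharp asymptotics follow from an expansion of the elementary function \eqref{DEFELL}. We carry this out in two regimes. Let $\alpha\in(0,1)$. The function
$$
m(\lambda)=\frac\lambda\alpha\left(\Big(1+\frac1\lambda\Big)^\alpha-1\right)=\int_0^1\Big(1+\frac u\lambda\Big)^{\alpha-1}du
$$
is an increasing bijection from $(0,\infty)$ onto $(0,1)$. For $x\in(0,1)$ and $\lambda\geq0$, put $\lambda_x=m^{-1}(x)$ and
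\begin{gather*}
H_x(\lambda)=\int_0^x\log(\lambda+\alpha u)\,du-\int_0^1\log(\lambda+u)\,du,\qquad I_{\alpha,\lambda}(x)=H_x(\lambda_x)-H_x(\lambda),\\
V(x)=\lambda_x\left(\frac{x}{\lambda_x+\alpha x}-\frac1{1+\lambda_x}\right).
\end{gather*}
We shall check that $I_{\alpha,0}=I_\alpha$ on $(0,1)$, and that the ratio of $V(x)$ to $x^{1/(1-\alpha)}(1-x)$ lies between two positive constants depending only on $\alpha$.

\begin{thm}\label{T-SLD}
Fix $\alpha\in(0,1)$, let $2\leq k\leq n-1$, and put $x=k/n$.
\begin{itemize}
\item[i)] Fix $\theta>-\alpha$. Uniformly in $n$ and $k$, as $nV(x)\to\infty$,
\begin{multline}\label{SLD1}
\dP(K_n\geq k)=\frac{\Gamma(\theta+1)}{\alpha\Gamma(\theta_\alpha+1)}\Big(\frac k{n^\alpha}\Big)^{\theta_\alpha}\sqrt{\frac{\lambda_x+\alpha x}{x(1+\lambda_x)}}\\
\times\frac{\exp(-nI_\alpha(x))}{\sqrt{2\pi nV(x)}}\left(1+O\Big(\frac1{nV(x)}\Big)\right).
\end{multline}
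\item[ii)] Fix $\lambda>0$ and let $\theta=\lambda n$. As $n\to\infty$, uniformly for $x$ in compact subsets of $(m(\lambda),1)$,
\begin{multline}\label{SLD2}
\dP(K_n\geq k)=\frac{\lambda_x}{|\lambda_x-\lambda|}\sqrt{\frac{(1+\lambda)(\lambda_x+\alpha x)}{(1+\lambda_x)(\lambda+\alpha x)}}\\
\times\frac{\exp(-nI_{\alpha,\lambda}(x))}{\sqrt{2\pi nV(x)}}\left(1+O\Big(\frac1n\Big)\right).
\end{multline}
The same formula holds for $\dP(K_n<k)$, uniformly for $x$ in compact subsets of $(0,m(\lambda))$. In particular, $(K_n/n)$ satisfies a large deviation principle with speed $n$ and good rate function $I_{\alpha,\lambda}$, extended by continuity to $[0,1]$ and by $+\infty$ elsewhere.
\end{itemize}
\end{thm}

The condition $nV(x)\to\infty$ means exactly that $k/n^\alpha\to\infty$ and $n-k\to\infty$. For fixed $x$, and in the moderate deviation zone, the leading term in \eqref{SLD1} is the one found by Peng and Zhou \cite{PZ25}. What part i) adds is a single error bound for the entire range, including $k/n\to1$. Part ii) extends the large deviation principle of \cite{Fen07} to $\alpha\in(0,1)$, in sharp form.

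The proofs start from a Cauchy integral in the parameter $\theta$, instead of the generating function of the Sibuya distribution used in \cite{PZ25}. For $\alpha=0$, this integral was used by Chen and Temme \cite{CT21} to derive asymptotic expansions. We move the contour to the path of steepest descent, which is a classical device for stable laws \cite{Zol86} and for saddlepoint approximations of tails \cite{LR80}. The expression $\Psi(w)e^{-J}$ is the analogue of the Esscher approximation in that theory. The new ingredient is Lemma \ref{L-LOC}, which locates the whole path, and not only its part near the saddle point, with constants that do not depend on $n$, $k$ or $\alpha$.

\subsection{Organization of the paper}

Section \ref{S-REP} expresses the distribution of $K_n$ as the average of an angle along the path of steepest descent, and locates this path. Theorems \ref{T-MAIN} and \ref{T-ALL} follow from elementary bounds on the angle, given in Sections \ref{S-MAIN} and \ref{S-ALL}. Theorem \ref{T-SLD} is proved in Section \ref{S-SLD}, and Section \ref{S-END} lists some open questions.

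\section{On the distribution function of $K_n$}\label{S-REP}

In this section, $\alpha\in[0,1)$ and $2\leq k\leq n-1$ are fixed. Define
$$
B(z)=\prod_{i=1}^{n-1}(z+i),\qquad q_j(z)=\prod_{i=1}^{j-1}(z+i\alpha),\qquad R(z)=\frac{B(z)}{q_k(z)},
$$
so that $R=e^{-\ell}$ on $(-\alpha,\infty)$.

\subsection{A Cauchy integral}

\begin{lem}\label{L-CAUCHY}
For $p\in\dR$, let
\begin{equation}\label{DEFQ}
Q(p)=\frac1{2\pi\ii}\oint\frac{R(z)}{z-p}\,dz,
\end{equation}
where the contour is a positively oriented circle surrounding $p$ and $[-k,-\alpha]$. Then, for all $\theta>-\alpha$,
$$
\dP(K_n\geq k)=\frac{Q(\theta)}{R(\theta)}\qquad\text{and}\qquad\dP(K_n=k)=\frac{Q(-k\alpha)}{R(\theta)}.
$$
\end{lem}

\begin{proof}
By \eqref{EP}, we have $\dP(K_n=j)=S_jq_j(\theta)/B(\theta)$ for some numbers $S_j$ that do not depend on $\theta$. These probabilities add up to one for every $\theta>-\alpha$, which gives the classical polynomial identity
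\begin{equation}\label{NEWTON}
B(z)=\sum_{j=1}^nS_jq_j(z).
\end{equation}
Divide \eqref{NEWTON} by $q_k(z)$. The terms with $j<k$ are $O(1/|z|)$ at infinity, and their poles lie in $[-k,-\alpha]$. Letting the radius of the circle grow, we see that they do not contribute to \eqref{DEFQ}. The terms with $j\geq k$ are polynomials. Hence
$$
Q(p)=\sum_{j=k}^nS_j\prod_{i=k}^{j-1}(p+i\alpha).
$$
It follows that $Q(\theta)=R(\theta)\dP(K_n\geq k)$ and $Q(-k\alpha)=S_k=R(\theta)\dP(K_n=k)$.
\end{proof}

\subsection{The likelihood function}

The path of steepest descent of $R$ may meet the real axis between its endpoints. A small perturbation removes this difficulty. For $\delta\geq0$, let
$$
R_\delta(z)=R(z)\Big(\frac{z+k}{z+\alpha}\Big)^\delta,
$$
with the principal branch of the power. This function is holomorphic on $\dC\setminus[-k,-\alpha]$. Let $\ell_\delta=-\log R_\delta$ on $(-\alpha,\infty)$ and, for $u\geq\alpha$, let
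$$
M_\delta(u)=\#\{1\leq i\leq k-1:i\alpha\leq u\}-\#\{1\leq i\leq n-1:i\leq u\}+\delta\mathbf 1_{\{u<k\}}.
$$
The function $M_\delta$ is bounded. Since $(z+a)^{-1}=\int_a^\infty(z+u)^{-2}du$, we have
\begin{equation}\label{LOGDER}
-\frac{R_\delta'(z)}{R_\delta(z)}=\int_\alpha^\infty\frac{M_\delta(u)}{(z+u)^2}\,du,\qquad z\in\dC\setminus(-\infty,-\alpha].
\end{equation}
If an integer $i\geq1$ satisfies $i\leq u<k$, then $i\leq k-1$ and $i\alpha\leq u$. If $u\geq k$, the first cardinality in $M_\delta(u)$ is $k-1$ and the second is at least $k$. Therefore
\begin{equation}\label{SIGN}
M_\delta\geq\delta\quad\text{on }[\alpha,k),\qquad M_\delta\leq-1\quad\text{on }[k,\infty).
\end{equation}
All our estimates come from this single change of sign.

\begin{lem}\label{L-LIK}
For every $\delta\geq0$, the function $\ell_\delta$ has a unique critical point $s_\delta$ in $(-\alpha,\infty)$. It is the global maximizer, and $\sigma_\delta^2=-\ell_\delta''(s_\delta)$ is positive. Both $s_\delta$ and $\sigma_\delta>0$ are continuous in $\delta$. Moreover, let $f_\delta$ be the holomorphic logarithm of $R_\delta/R_\delta(s_\delta)$ on $\dC\setminus(-\infty,-\alpha]$ which vanishes at $s_\delta$. There is a probability measure $\nu_\delta$ on $[\alpha,\infty)$ such that
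\begin{equation}\label{STIELTJES}
f_\delta(z)=\frac{\sigma_\delta^2}2(z-s_\delta)^2\,\frac{s_\delta+k}{z+k}\int\frac{s_\delta+u}{z+u}\,\nu_\delta(du).
\end{equation}
\end{lem}

\begin{proof}
We drop the index $\delta$. We have $\ell'(z)\to+\infty$ as $z\downarrow-\alpha$, and $z\ell'(z)\to k-n<0$ as $z\to\infty$. Hence $\ell'$ has a zero. At any zero $s$, equation \eqref{LOGDER} gives
\begin{equation}\label{CRIT}
\int_\alpha^\infty\frac{M(u)}{(s+u)^2}\,du=0.
\end{equation}
Writing $k-u=(s+k)-(s+u)$ and using \eqref{SIGN}, we obtain
\begin{equation}\label{INFO}
-\ell''(s)=2\int_\alpha^\infty\frac{M(u)}{(s+u)^3}\,du=\int_\alpha^\infty\frac{2(k-u)M(u)}{(s+k)(s+u)^3}\,du>0.
\end{equation}
Thus every critical point is a strict local maximum, so there is only one, and it is the global maximizer. Continuity in $\delta$ follows from the implicit function theorem.

By \eqref{SIGN} and \eqref{INFO},
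$$
\nu(du)=\frac{2(k-u)M(u)}{\sigma^2(s+k)(s+u)^3}\,du
$$
is a probability measure. Integrating \eqref{LOGDER} from $s$ to $z$, we find
\begin{equation}\label{FINT}
f(z)=\int_\alpha^\infty M(u)\Big(\frac1{z+u}-\frac1{s+u}\Big)du=-(z-s)\int_\alpha^\infty\frac{M(u)}{(s+u)^2}\,\frac{s+u}{z+u}\,du.
\end{equation}
Because of \eqref{CRIT}, the last factor in the integrand can be replaced by
$$
\frac{s+u}{z+u}-\frac{s+k}{z+k}=-\frac{(k-u)(z-s)}{(z+k)(z+u)},
$$
and this gives \eqref{STIELTJES}.
\end{proof}

Let $N_\delta=\sigma_\delta^2(s_\delta+\alpha)^2$, define $Q_\delta$ by \eqref{DEFQ} with $R_\delta$ in place of $R$, and put
$$
T_\delta(p)=\frac{Q_\delta(p)}{R_\delta(s_\delta)}\quad\text{if }p<s_\delta,\qquad T_\delta(p)=\frac{R_\delta(p)-Q_\delta(p)}{R_\delta(s_\delta)}\quad\text{if }p>s_\delta.
$$
Since $e^J=R(\theta)/R(s)$, Lemma \ref{L-CAUCHY} reads
\begin{equation}\label{TPROB}
T_0(\theta)=\begin{cases}e^J\,\dP(K_n\geq k)&\text{if }\theta<s,\\ e^J\,\dP(K_n<k)&\text{if }\theta>s,\end{cases}
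\qquad\quad T_0(-k\alpha)=e^J\,\dP(K_n=k).
\end{equation}
For fixed $p\neq s$, the three quantities $T_\delta(p)$, $\sigma_\delta|s_\delta-p|$ and $N_\delta$ are continuous at $\delta=0$. Hence it suffices to prove the inequalities of Theorems \ref{T-MAIN} and \ref{T-ALL} for $T_\delta$ with $\delta>0$, with $s_\delta,\sigma_\delta,N_\delta$ in place of $s,\sigma,N$, and then to let $\delta\downarrow0$. The case $\theta=s$ follows by continuity in $\theta$. \emph{In Sections \ref{S-PATH}, \ref{S-INEQ} and \ref{S-ALL}, we therefore fix $\delta>0$ and omit it from the notation.}

\subsection{The path of steepest descent}\label{S-PATH}

\begin{lem}\label{L-PATH}
There is a smooth curve $(z(v))_{v>0}$ in the open upper half-plane such that $f(z(v))=-v^2/2$ and, for all $p>-k$ with $p\neq s$,
\begin{equation}\label{ANGLE}
T(p)=\frac1\pi\int_0^\infty ve^{-v^2/2}\varphi(v)\,dv,\qquad\text{where}\quad\varphi(v)=\left|\arg\frac{z(v)-p}{s-p}\right|\in(0,\pi).
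\end{equation}
\end{lem}

\begin{proof}
Write $z=-k+\rho e^{\ii\omega}$ with $\rho>0$ and $0<\omega<\pi$. By \eqref{FINT},
$$
\operatorname{Im}f(z)=-\rho\sin(\omega)\,G(\rho,\omega),\qquad G(\rho,\omega)=\int_\alpha^\infty\frac{M(u)}{|z+u|^2}\,du.
$$
Since $|z+u|^2=\rho^2+(u-k)^2+2\rho(u-k)\cos\omega$, we deduce from \eqref{SIGN} that
\begin{equation}\label{GMON}
\frac{\partial G}{\partial\omega}=2\rho\sin(\omega)\int_\alpha^\infty\frac{(u-k)M(u)}{|z+u|^4}\,du<0.
\end{equation}
Fix $0<\rho<k+s$. As $\omega\uparrow\pi$, the contribution of $u<k$ to $G$ stays bounded, while that of $u>k$ tends to $-\infty$ by Fatou's lemma, because $M\leq-1$ near $u=k+\rho$. Next, let $\omega\downarrow0$. If $\rho\leq k-\alpha$, the contribution of $u>k$ stays bounded, while that of $u<k$ tends to $+\infty$, because $M\geq\delta>0$ on $[k-\rho,k)$. If $\rho>k-\alpha$, then $G$ tends to $\ell'(\rho-k)>0$.

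Consequently, $G(\rho,\cdot)$ has a unique zero $\omega(\rho)\in(0,\pi)$, and this zero is a smooth function of $\rho\in(0,k+s)$ by \eqref{GMON}. Put $\gamma(\rho)=-k+\rho e^{\ii\omega(\rho)}$. For any $\omega_0\in(0,\pi)$, we have $G(k+s,\omega_0)<\ell'(s)=0$, so that $\omega(\rho)<\omega_0$ for $\rho$ close to $k+s$. Thus $\gamma(\rho)\to s$ as $\rho\uparrow k+s$.

The function $f\circ\gamma$ is real. Its derivative does not vanish, since $\gamma'\neq0$ and since \eqref{GMON} gives $\partial_\omega\operatorname{Im}f>0$, hence $f'\neq0$, on the curve. It tends to $0$ as $\rho\uparrow k+s$. It tends to $-\infty$ as $\rho\downarrow0$, because $R(z)\to0$ as $z\to-k$. We may therefore reparametrize $\gamma$ as $z(v)$, $v>0$, with $f(z(v))=-v^2/2$.

Now take the part of $\gamma$ with $\rho_1\leq\rho\leq\rho_2$, together with its complex conjugate. Close it with the arc of the circle $|z+k|=\rho_1$ through $-k-\rho_1$, and the arc of the circle $|z+k|=\rho_2$ through $-k+\rho_2$. For $\rho_2$ close to $k+s$, this Jordan curve surrounds $[-k,-\alpha]$, and it surrounds $p$ if and only if $p<s$. By the residue theorem, the integral of $R(z)/(2\pi\ii R(s)(z-p))$ along it, with positive orientation, equals $T(p)$ if $p<s$ and $-T(p)$ if $p>s$.

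As $\rho_1\downarrow0$ and $\rho_2\uparrow k+s$, the integrand stays bounded on the two arcs, and their lengths tend to zero. By conjugation symmetry, we are left with
$$
\operatorname{sign}(s-p)\,T(p)=\frac1\pi\int_0^\infty e^{-v^2/2}\,d\arg(z(v)-p),
$$
as an improper integral. The argument of $z(v)-p$ equals $\varphi(v)$ if $p<s$, and $\pi-\varphi(v)$ if $p>s$. Since $\varphi$ is bounded and $\varphi(0+)=0$, an integration by parts gives \eqref{ANGLE}.
\end{proof}

The curve is best described after an inversion centered at $s$. For $v>0$, put
\begin{equation}\label{DEFZETA}
\zeta=\frac{s+\alpha}{s-z(v)}=\beta+\ii y,\qquad\varepsilon=\frac v{\sqrt N},
\end{equation}
so that $y>0$. If $f$ were exactly quadratic, we would have $\zeta=\ii/\varepsilon$. The next lemma shows that $\zeta$ always stays within a bounded distance of this point. Equation \eqref{SUBORD} below has the form of the subordination equation for free convolution with a semicircular law, and we treat it by separating real and imaginary parts, as in \cite{Bia97}.

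\begin{lem}\label{L-LOC}
For all $v>0$,
\begin{equation}\label{LOC1}
0<\beta<1,\qquad y^2\leq\frac1{\varepsilon^2}\leq y^2+\frac13,
\end{equation}
and
\begin{equation}\label{LOC2}
\frac1{|\zeta|}\leq\varepsilon(1+\varepsilon^2).
\end{equation}
\end{lem}

\begin{proof}
Let $U$ have law $\nu$, and put $X=(s+\alpha)/(s+U)\in(0,1]$ and $c=(s+\alpha)/(s+k)\in(0,1)$. Since $(s+U)/(z(v)+U)=\zeta/(\zeta-X)$, formula \eqref{STIELTJES} turns the equation $f(z(v))=-v^2/2$ into
\begin{equation}\label{SUBORD}
\E\Big[\frac1{\zeta-X}\Big]=-\varepsilon^2(\zeta-c).
\end{equation}
The imaginary part of \eqref{SUBORD} is $\E[|\zeta-X|^{-2}]=\varepsilon^2$. Hence $\varepsilon^{-2}|\zeta-X|^{-2}$ is the density of a new probability measure. We denote its expectation by $\widetilde\E$, and we put $\kappa=\widetilde\E[X]$ and $W=\widetilde\E[(X-\beta)^2]$. The real part of \eqref{SUBORD} and the definition of $\widetilde\E$ give
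$$
\kappa=2\beta-c\qquad\text{and}\qquad\frac1{\varepsilon^2}=\widetilde\E\big[|\zeta-X|^2\big]=y^2+W.
$$
The first identity shows that $0<\beta<1$ and $2\beta-1\leq\kappa\leq2\beta$. As $X^2\leq X$, we have
\begin{equation}\label{WBOUND}
W\leq\beta^2+\kappa(1-2\beta).
\end{equation}
If $\beta\leq1/2$, the right-hand side is at most $2\beta-3\beta^2\leq1/3$. If $\beta\geq1/2$, it is at most $\beta^2-(2\beta-1)^2=(1-\beta)(3\beta-1)\leq1/3$. This proves \eqref{LOC1}.

It also follows from \eqref{WBOUND} that
$$
\frac1{\varepsilon^2}-|\zeta|^2=W-\beta^2\leq2\beta\max(1-2\beta,0)\leq\min\Big(\frac14,2|\zeta|\Big).
$$
In terms of $g=1/(\varepsilon|\zeta|)$, this means that $g^{-2}\geq1-\varepsilon^2/4$ and $g^2-1\leq2\varepsilon g$. If $\varepsilon^2\leq3$, the first inequality and convexity in $\varepsilon^2$ give $g\leq(1-\varepsilon^2/4)^{-1/2}\leq1+\varepsilon^2$. If $\varepsilon^2\geq3$, the second one gives $g\leq\varepsilon+\sqrt{1+\varepsilon^2}\leq2\sqrt{1+\varepsilon^2}\leq1+\varepsilon^2$. This proves \eqref{LOC2}.
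\end{proof}

To connect the two lemmas, put
\begin{equation}\label{DEFD}
D=\frac{s+\alpha}{s-p},\qquad\tau=|D|\varepsilon=\frac v{\sigma|s-p|}.
\end{equation}
Then $(z(v)-p)/(s-p)=1-D/\zeta$. Hence $\varphi=\varphi(v)$ is the angle under which the real segment with endpoints $0$ and $D$ is seen from $\zeta$. In particular,
\begin{equation}\label{PHI}
\varphi=\left|\int_0^D\frac{y\,d\xi}{(\xi-\beta)^2+y^2}\right|\qquad\text{and}\qquad\cot\varphi=\frac{y^2+\beta(\beta-D)}{|D|y}.
\end{equation}

\section{Proof of Theorem \ref{T-MAIN}}\label{S-MAIN}

We shall use the Gaussian integrals
\begin{equation}\label{MOMENTS}
\frac1\pi\int_0^\infty v^2e^{-v^2/2}dv=\frac1{\sqrt{2\pi}},\qquad\frac1\pi\int_0^\infty v^4e^{-v^2/2}dv=\frac3{\sqrt{2\pi}},
\end{equation}
and, for $w>0$,
\begin{equation}\label{PSI}
\frac1\pi\int_0^\infty ve^{-v^2/2}\arctan\Big(\frac vw\Big)dv=\frac w\pi\int_0^\infty\frac{e^{-v^2/2}}{v^2+w^2}\,dv=\Psi(w),
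\end{equation}
where the last equality is \cite[Equation 7.7.1]{DLMF}.

\subsection{The two-sided inequalities}\label{S-INEQ}

Take $p=\theta\in(-\alpha,s)$. Then $D>1$ and $\tau=v/w$. Since $0<\beta<1<D$, we get from \eqref{PHI} and \eqref{LOC1} that $\cot\varphi\leq y/D\leq1/\tau$, that is,
\begin{equation}\label{PHILOW}
\varphi\geq\arctan\tau.
\end{equation}
By \eqref{ANGLE} and \eqref{PSI}, $T(\theta)\geq\Psi(w)$, which is the lower bound in \eqref{MAIN1}.

In the other direction, the concavity of the arctangent on $[0,\infty)$ gives
$$
\varphi=\arctan\frac\beta y+\arctan\frac{D-\beta}y\leq2\arctan\frac D{2y}.
$$
Thus $y\leq(D/2)\cot(\varphi/2)$. Using \eqref{LOC1} and $D>1$, we find
\begin{equation}\label{PHIUP}
\frac1{\tau^2}\leq\frac{y^2+1/3}{D^2}\leq\frac14\cot^2\frac\varphi2+\frac13=\frac{3+\sin^2(\varphi/2)}{12\sin^2(\varphi/2)}.
\end{equation}
In particular, $\tau^2\geq3\sin^2(\varphi/2)$. Hence, for $0<a<\pi/2$, the inequality $\varphi(v)>2a$ forces $v^2\geq3w^2\sin^2a$. By \eqref{ANGLE} and Fubini's theorem,
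\begin{align*}
T(\theta)&=\frac2\pi\int_0^{\pi/2}\!\int_0^\infty ve^{-v^2/2}\mathbf 1_{\{\varphi(v)>2a\}}\,dv\,da\leq\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac32w^2\sin^2a\Big)da\\
&\leq\frac2\pi\int_0^{\pi/2}\frac{da}{1+\frac32w^2\sin^2a}=\frac1{\sqrt{1+3w^2/2}},
\end{align*}
which is the upper bound in \eqref{MAIN1}.

Birnbaum's inequality \cite{Bir42} states that $\sqrt{2\pi}\,\Psi(w)\geq2/(w+\sqrt{w^2+4})$ for $w\geq0$. By the Cauchy-Schwarz inequality, $(w+\sqrt{w^2+4})^2\leq(1/3+1)(3w^2+w^2+4)=16(1+w^2)/3$. Therefore $\Psi(w)\sqrt{1+w^2}\geq\sqrt{3/(8\pi)}>1/3$, and \eqref{MAIN2} follows from \eqref{MAIN1}.

We now claim that
\begin{equation}\label{CUBIC}
|\varphi-\tau|\leq\frac{\tau^3}3.
\end{equation}
The bound $\varphi\geq\tau-\tau^3/3$ follows from \eqref{PHILOW}. If $\tau\geq\sqrt3$, then $\tau+\tau^3/3\geq2\sqrt3>\pi>\varphi$. If $\tau<\sqrt3$, then \eqref{PHIUP} can be rewritten as
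$$
\varphi\leq\chi(\tau),\qquad\text{where}\quad\chi(\tau)=2\arcsin\frac\tau{\sqrt{4-\tau^2/3}}.
$$
On $[0,\sqrt3]$, the function $\chi$ is the sum of an odd power series with nonnegative coefficients and first term $\tau$. Hence $(\chi(\tau)-\tau)/\tau^3$ is increasing, and it is bounded by its value at $\sqrt3$, which is $(\pi-\sqrt3)/(3\sqrt3)<1/3$. This proves \eqref{CUBIC}. Inserting \eqref{CUBIC} in \eqref{ANGLE} and using \eqref{MOMENTS}, we obtain
$$
\left|T(\theta)-\frac1{\sqrt{2\pi}\,w}\right|\leq\frac1{\sqrt{2\pi}\,w^3},
$$
which is \eqref{MAIN3}.

\subsection{Comparison with the mean and with Markov's inequality}\label{S-MARKOV}

Here $\delta=0$. It remains to show that $k\geq\dE[K_n]$ implies $\theta\leq s$, and we prove \eqref{CHERNOFF} at the same time. By \eqref{NEWTON}, for all $z>-\alpha$,
\begin{equation}\label{LR}
\dE\left[\frac{q_{K_n}(z)}{q_{K_n}(\theta)}\right]=\frac{B(z)}{B(\theta)}=\frac{q_k(z)}{q_k(\theta)}\,\frac{R(z)}{R(\theta)},\qquad\text{and}\qquad\frac{R(z)}{R(\theta)}\geq e^{-J}.
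\end{equation}

If $\alpha=0$, the choice $z=\theta e^t$ gives \eqref{CHERNOFF}. Differentiating at $t=0$ yields $k-\dE[K_n]=\theta\ell'(\theta)$, so that $k\geq\dE[K_n]$ implies $\theta\leq s$.

If $\alpha>0$, take $z=\theta+r\alpha$ for an integer $r\geq0$. Then $q_j(z)/q_j(\theta)=(\theta_\alpha+j)^{(r)}/(\theta_\alpha+1)^{(r)}$, and \eqref{LR} becomes
\begin{equation}\label{FACT}
\dE\big[(\theta_\alpha+K_n)^{(r)}\big]=(\theta_\alpha+k)^{(r)}\,\frac{R(\theta+r\alpha)}{R(\theta)}\geq e^{-J}(\theta_\alpha+k)^{(r)}.
\end{equation}
As in the usual comparison of moment bounds with Chernoff bounds \cite{PN95}, we sum these inequalities over $r$, here with the weights $(1-e^{-t})^r/r!$. The binomial series gives $\dE[e^{t(\theta_\alpha+K_n)}]\geq e^{-J}e^{t(\theta_\alpha+k)}$, which is \eqref{CHERNOFF}. Finally, if $k\geq\dE[K_n]$, the equality in \eqref{FACT} with $r=1$ shows that $R(\theta+\alpha)\leq R(\theta)$. As $R$ is strictly increasing on $[s,\infty)$, this forces $\theta<s$. The proof of Theorem \ref{T-MAIN} is complete.

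\section{Proof of Theorem \ref{T-ALL}}\label{S-ALL}

We return to a fixed $\delta>0$. Put $\eta=\varepsilon y$ and $b=\operatorname{sign}(D)\varepsilon\beta$. By \eqref{LOC1}, we have $|b|\leq\varepsilon$ and $1-\varepsilon^2/3\leq\eta^2\leq\eta\leq1$. A change of variable in \eqref{PHI} gives $\varphi=\int_0^\tau\eta\,(\eta^2+(\xi-b)^2)^{-1}d\xi$. Hence
\begin{equation}\label{PHI1}
\eta\,\varphi_1\leq\varphi\leq\frac{\varphi_1}\eta,\qquad\text{where}\quad\varphi_1=\int_0^\tau\frac{d\xi}{1+(\xi-b)^2}.
\end{equation}
For $w>0$, let $\pi_w$ be the probability measure on $(0,\infty)$ with density proportional to $ve^{-v^2/2}\arctan(v/w)$. When $p=\theta$, equations \eqref{ANGLE} and \eqref{PSI} give
\begin{equation}\label{AVERAGE}
\frac{T(\theta)}{\Psi(w)}=\int_0^\infty\frac{\varphi}{\arctan\tau}\,\pi_w(dv).
\end{equation}
The ratio of the density of $\pi_w$ to the probability density $\sqrt{2/\pi}\,v^2e^{-v^2/2}$ is decreasing. Therefore the moments of $\pi_w$ are bounded by those of the latter density:
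\begin{equation}\label{PIMOM}
\int_0^\infty v\,\pi_w(dv)\leq\sqrt{\frac8\pi}<\frac85,\qquad\int_0^\infty v^2\,\pi_w(dv)\leq3.
\end{equation}

\subsection{The upper tail}

Let $p=\theta<s$, so that $D>1$. The lower bound in \eqref{ALL1} is part of \eqref{MAIN1}. For the upper bound, note that
$$
\frac{1+\xi^2}{1+(\xi-b)^2}=1+\frac{2b(\xi-b)+b^2}{1+(\xi-b)^2}\leq1+\varepsilon+\varepsilon^2.
$$
If $\varepsilon\leq1$, we deduce from \eqref{PHI1} that
$$
\frac\varphi{\arctan\tau}\leq\frac{1+\varepsilon+\varepsilon^2}{\sqrt{1-\varepsilon^2/3}}\leq1+3\varepsilon,
$$
because the middle term is convex in $\varepsilon$, equals $1$ at $\varepsilon=0$, and is less than $4$ at $\varepsilon=1$. If $\varepsilon\geq1$, then $\tau\geq1$ and $\varphi/\arctan\tau\leq4\leq1+3\varepsilon$. Since $\varepsilon=v/\sqrt N$, the upper bound in \eqref{ALL1} follows from \eqref{AVERAGE} and \eqref{PIMOM}.

\subsection{The lower tail}

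Let $p=\theta>s$, so that $D<0$. By \eqref{PHI} and \eqref{LOC2}, we have $\varphi<\pi/2$ and
$$
\tan\varphi=\frac{|D|y}{|\zeta|^2+\beta|D|}\leq\frac{|D|}{|\zeta|}\leq(1+\varepsilon^2)\tau.
$$
By concavity, $\varphi\leq(1+\varepsilon^2)\arctan\tau$. The upper bound in \eqref{ALL2} now follows from \eqref{AVERAGE} and \eqref{PIMOM}.

Next, since $-\varepsilon\leq b<0$, we have for all $\xi\geq0$
$$
\frac1{1+\xi^2}\geq\frac1{1+(\xi-b)^2}\geq\frac1{1+\xi^2}-\frac{2\varepsilon\xi+\varepsilon^2}{(1+\xi^2)^2}.
$$
Integration gives $\arctan\tau\geq\varphi_1\geq(1-\varepsilon^2)\arctan\tau-\varepsilon\tau^2/(1+\tau^2)$. With $a=\arctan\tau$, we also have $\tau^2/(1+\tau^2)=\sin^2a=\tau\sin a\cos a\leq\min(1,\tau)\,a$. As $\varphi\geq\varphi_1-\varepsilon^2\varphi_1/3$ by \eqref{PHI1}, we arrive at
$$
\frac\varphi{\arctan\tau}\geq1-\frac43\varepsilon^2-\varepsilon\min(1,\tau).
$$
By \eqref{AVERAGE} and \eqref{PIMOM},
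$$
\frac{T(\theta)}{\Psi(w)}\geq1-\frac4N-\frac1{\sqrt N}\min\Big(\frac85,\frac3w\Big)\geq1-\frac4N-\frac{8/5+3}{(1+w)\sqrt N},
$$
which proves the lower bound in \eqref{ALL2}.

\subsection{The point probabilities}

Let $p=-k\alpha$, so that $-k<p<s$ and $0<D\leq1$. Here $\tau=v/(\sigma(s+k\alpha))\leq\varepsilon$. In the integral defining $\varphi_1$, both $\xi$ and $b$ belong to $[0,\varepsilon]$. Hence $\tau/(1+\varepsilon^2)\leq\varphi_1\leq\tau$, and \eqref{PHI1} gives
$$
\frac\varphi\tau\geq\frac{1-\varepsilon^2/3}{1+\varepsilon^2}\geq1-\frac43\varepsilon^2.
$$
If $\varepsilon^2\leq5/2$, then \eqref{PHI1} and convexity in $\varepsilon^2$ give $\varphi/\tau\leq(1-\varepsilon^2/3)^{-1/2}\leq1+4\varepsilon^2$. If $\varepsilon^2\geq5/2$, we use the inequality $|\arg(1-a)|\leq\pi|a|$, valid for all complex $a\neq1$. Together with \eqref{LOC2}, it yields
$$
\frac\varphi\tau\leq\frac{\pi D}{\tau|\zeta|}\leq\pi(1+\varepsilon^2)\leq1+4\varepsilon^2,
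$$
where the last step uses $\pi<22/7$. Thus, for all $v>0$,
$$
\tau\Big(1-\frac{4v^2}{3N}\Big)\leq\varphi\leq\tau\Big(1+\frac{4v^2}N\Big).
$$
Inserting these bounds in \eqref{ANGLE} and using \eqref{MOMENTS}, we obtain \eqref{ALL3}. The proof of Theorem \ref{T-ALL} is complete.

\section{Proof of Theorem \ref{T-SLD}}\label{S-SLD}

In this section, $\delta=0$, $\alpha\in(0,1)$ is fixed and $x=k/n$. We write $a\asymp b$ when $a/b$ lies between two positive constants depending only on $\alpha$.

\subsection{Expansion of the likelihood}

We first verify the two claims made before Theorem \ref{T-SLD}. We have
$$
H_x'(\lambda)=\frac1\alpha\log\Big(1+\frac{\alpha x}\lambda\Big)-\log\Big(1+\frac1\lambda\Big),
$$
so that $H_x'(\lambda_x)=0$ and $V(x)=-\lambda_x^2H_x''(\lambda_x)$. Parametrize $t>0$ by $e^{-t}=1-(1+1/\lambda)^{-\alpha}$, with $\lambda>0$. Then $L_\alpha(t)=\log(1+\lambda)$ and $dt/d\lambda=1/((1+\lambda)m(\lambda))$. Hence $xt-L_\alpha(t)$ is maximal at $\lambda=\lambda_x$, and
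$$
I_\alpha(x)=x\log\Big(1+\frac{\lambda_x}{\alpha x}\Big)-\log(1+\lambda_x).
$$
A direct integration gives $H_x(\lambda)-H_x(0)=x\log(1+\lambda/(\alpha x))-\log(1+\lambda)+\lambda H_x'(\lambda)$. Therefore $I_{\alpha,0}=I_\alpha$ on $(0,1)$.

The integral form of $m$ shows that $x>(1+1/\lambda_x)^{\alpha-1}=(\lambda_x+\alpha x)/(1+\lambda_x)$, so $V$ is positive. As $x\to0$, we have $x\sim\lambda_x^{1-\alpha}/\alpha$ and $V(x)\sim(1-\alpha)\lambda_x/\alpha$. As $x\to1$, both $1-x$ and $V(x)$ are equivalent to $(1-\alpha)/(2\lambda_x)$. By continuity,
\begin{equation}\label{VORDER}
V(x)\asymp\min(\lambda_x,1/\lambda_x)\asymp x^{1/(1-\alpha)}(1-x).
\end{equation}
Put $\Delta=nV(x)$ and $z_0=n\lambda_x$. The definition of $V$ shows that
\begin{equation}\label{DELTA}
\Delta\leq k\qquad\text{and}\qquad\alpha\Delta\leq z_0.
\end{equation}

Binet's formula \cite[Section 5.9]{DLMF} states that $\log\Gamma(z)=(z-1/2)\log z-z+\log\sqrt{2\pi}+\mu(z)$ for $z>0$, where $\mu$ is the Laplace transform of a function with values in $[0,1/12]$. We apply it to
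$$
e^{\ell(z)}=\alpha^k\,\frac{\Gamma(z/\alpha+k)\Gamma(z)}{\Gamma(z/\alpha)\Gamma(z+n)}\qquad\text{and}\qquad e^{\ell(0)}=\alpha^{k-1}\frac{\Gamma(k)}{\Gamma(n)}.
$$
This gives, for all $z>0$,
\begin{align}
\ell(z)&=(k-n)\log n+nH_x(z/n)+\frac12\log\frac{z+n}{z+\alpha k}+r(z),\label{STIR1}\\
\ell(0)&=(k-n)\log n+nH_x(0)-\log(\alpha\sqrt x)+O(1/k),\label{STIR2}
\end{align}
where $|r(z)|+z|r'(z)|+z^2|r''(z)|=O(1/z)$, with absolute constants.

\begin{lem}\label{L-EXP}
As $\Delta\to\infty$, with constants depending only on $\alpha$,
$$
s=z_0\big(1+O(1/\Delta)\big),\qquad\ell(s)=\ell(z_0)+O(1/\Delta),\qquad\sigma^2z_0^2=\Delta+O(1).
$$
\end{lem}

\begin{proof}
We have
$$
\lambda^3H_x'''(\lambda)=2\int_0^x\Big(1+\frac{\alpha u}\lambda\Big)^{-3}du-2\int_0^1\Big(1+\frac u\lambda\Big)^{-3}du.
$$
Each of the two terms is at most $\lambda/\alpha$, and their difference equals $2(x-1)+O(1/\lambda)$. Since $1-x=O(1/\lambda_x)$, it follows from \eqref{VORDER} that $\lambda_x^3H_x'''(\lambda)=O(V(x))$ for $|\lambda/\lambda_x-1|\leq1/2$.

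Let $g(h)=\ell(z_0(1+h))$ for $|h|\leq1/2$. By \eqref{DELTA}, we may assume that $z_0\geq1$. The last two terms in \eqref{STIR1} then contribute $O(1)$ to $g'$ and $g''$. As $H_x'(\lambda_x)=0$, we obtain
$$
g''(h)=-\Delta+O(\Delta|h|+1)\qquad\text{and}\qquad g'(h)=-\Delta h+O(\Delta h^2+1).
$$
For a sufficiently large constant $C$ and all large $\Delta$, the function $g'$ therefore changes sign on $[-C/\Delta,C/\Delta]$. By Lemma \ref{L-LIK}, this interval contains $s/z_0-1$. On the same interval, $g'=O(1)$ and $g''=-\Delta+O(1)$, which gives the other two estimates.
\end{proof}

\subsection{The two regimes}

First let $\theta>-\alpha$ be fixed. By Lemma \ref{L-EXP} and \eqref{DELTA}, we have $\theta<s$ for large $\Delta$, and $w=\sqrt\Delta\,(1+O(1/\Delta))$. Moreover,
$$
e^{\ell(\theta)-\ell(0)}=\frac{\Gamma(\theta+1)\Gamma(n)\Gamma(\theta_\alpha+k)}{\Gamma(\theta_\alpha+1)\Gamma(n+\theta)\Gamma(k)}=\frac{\Gamma(\theta+1)}{\Gamma(\theta_\alpha+1)}\Big(\frac k{n^\alpha}\Big)^{\theta_\alpha}\big(1+O(1/k)\big),
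$$
while \eqref{DELTA}, \eqref{STIR1}, \eqref{STIR2} and Lemma \ref{L-EXP} give
$$
e^{\ell(0)-\ell(s)}=\frac1\alpha\sqrt{\frac{\lambda_x+\alpha x}{x(1+\lambda_x)}}\,e^{-nI_\alpha(x)}\big(1+O(1/\Delta)\big).
$$
The product of these two expressions is $e^{-J}$, and $k\geq\Delta$. Hence \eqref{SLD1} follows from \eqref{MAIN3}.

Now let $\theta=\lambda n$, and let $x$ stay in a compact subset of $(0,1)\setminus\{m(\lambda)\}$. By Lemma \ref{L-EXP}, both $\Delta$ and $N$ are of order $n$, the difference $s-\theta$ has the sign of $x-m(\lambda)$ for large $n$, and
$$
w=\sqrt{nV(x)}\,\frac{|\lambda_x-\lambda|}{\lambda_x}\big(1+O(1/n)\big).
$$
Applying \eqref{STIR1} at $z=\lambda n$ and at $z=z_0$, we also get
$$
e^{-J}=\sqrt{\frac{(1+\lambda)(\lambda_x+\alpha x)}{(1+\lambda_x)(\lambda+\alpha x)}}\,e^{-nI_{\alpha,\lambda}(x)}\big(1+O(1/n)\big).
$$
The upper tail estimate \eqref{SLD2} follows from \eqref{MAIN3}. The lower tail estimate follows from \eqref{ALL2} and the classical expansion
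\begin{equation}\label{MILLS}
\sqrt{2\pi}\,w\Psi(w)=1-w^{-2}+O(w^{-4}),\qquad w\to\infty.
\end{equation}

Finally, $I_{\alpha,\lambda}'(x)=\log((\lambda_x+\alpha x)/(\lambda+\alpha x))$. This derivative has only logarithmic singularities at $0$ and $1$, so $I_{\alpha,\lambda}$ extends continuously to $[0,1]$. The extension vanishes at $m(\lambda)$, is strictly decreasing to its left, and is strictly increasing to its right. A closed set that avoids $m(\lambda)$ is contained in the union of two tails, which gives the large deviation upper bound. The probability of a small interval on either side of $m(\lambda)$ is the difference of two tails with distinct exponential rates. By continuity of $I_{\alpha,\lambda}$, this gives the lower bound for all open sets, and completes the proof of Theorem \ref{T-SLD}.

\subsection{Optimality of the constants}\label{S-OPT}

Fix $\alpha\in(0,1)$ and $w\geq0$, and take $k=\lfloor n/2\rfloor$. By Lemma \ref{L-EXP}, $N\to\infty$ as $n\to\infty$. As soon as $\sqrt N>w$, the value $\theta=s-w/\sigma$ is larger than $-\alpha$, and its Wald statistic is $w$. Along this sequence, \eqref{ALL1} shows that
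$$
e^J\,\dP(K_n\geq k)\longrightarrow\Psi(w).
$$
Hence $\Psi(w)$ cannot be replaced in \eqref{MAIN1} by a larger number. In view of \eqref{MILLS}, the same sequences with large $w$ show that \eqref{MAIN3} fails if its right-hand side is replaced by $c/w^2$ with $c<1$.

\section{Concluding remarks}\label{S-END}

Above the mean, the tail of $K_n$ is determined within a factor $3$ by the log-likelihood ratio and the Wald statistic, for every sample size and all values of the parameters. The same two quantities give its exact asymptotic value whenever the Wald statistic diverges.

Two questions about $K_n$ are left open. The first is to find the smallest function of $w$ that can serve as an upper bound in \eqref{MAIN1}. The second concerns the lower tail and the point probabilities, for which our lower bounds are void when $N$ is small. We do not know an analogue of \eqref{MAIN2} for them with constants that are uniform in $\alpha$.

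The results of Section \ref{S-REP} rely only on the polynomial identity \eqref{NEWTON} and the sign pattern \eqref{SIGN}. We therefore expect the method to apply to other triangular urn schemes. It does not apply directly to the number $K_{r,n}$ of sets of size $r$, which is not a sufficient statistic for $\theta$.

\end{document}
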